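# From the Dice Enterprise to Irreducible Varieties: Every Lorentzian Polynomial is a Quotient of Covolume Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finitely supported integer-valued random variable can always be made log-concave by adding independent noise. We determine when this is possible for a random vector of nonnegative integers with fixed sum, with log-concavity understood in the Lorentzian sense. The support must span a generalised permutohedron, and a conditional independence property must hold on its boundary. For rational probabilities, the same conditions allow the laws of both the noise and the sum to be given by intersection numbers on irreducible projective varieties. More generally, we classify the forms that are quotients of two covolume polynomials. They include every Lorentzian polynomial, even the basis polynomial of a non-algebraic matroid. The proof builds an analogue of a Bernoulli factory out of divisors on varieties. We also construct a monotone Dice Enterprise, for any number of faces, whenever the target has numerators with nonnegative coefficients and a denominator with no zero on the closed simplex.

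## 1. Introduction

In 1928 Pólya [22] showed that a form which is positive on the closed simplex acquires positive coefficients when multiplied by a high power of the sum of its variables. Mossel and Peres [18] used this to simulate rational functions of an unknown coin. Morina, Łatuszyński, Nayar and Wendland [17] developed the idea into the *Dice Enterprise*. There the monomials of the denominator are the states of a Markov chain, called a ladder, which is driven by an unknown die and sampled by Coupling From The Past (CFTP).

Multiplying numerator and denominator by a common form leaves the target unchanged, but it convolves the coefficients of the ladder. For a coin, [17, Theorem 3.9] shows that enough Bernoulli convolutions make the coefficients log-concave (see [19] for convolution powers). The chain for a coin is also monotone, and a monotone chain for general dice is left open in [17]. We ask how regular a form in any number of variables can be made by multiplication.

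In two variables log-concavity has a geometric meaning. By theorems of Shephard [25] and Huh [11], the rational log-concave sequences without internal zeros are, up to a multiple, the intersection numbers of two basepoint-free divisors on an irreducible variety. In more variables the two notions separate. Intersection numbers satisfy the *Lorentzian* conditions of Brändén and Huh [4], and the converse holds in degree two [10], but it fails for cubics [12, Example 14]. Deciding which arrays come from varieties is the realisation problem, surveyed in [13]. Its cohomological form concerns Aluffi's *covolume polynomials* [1], which are closed under multiplication [1, 8].

Less is known about division. Handelman [9] described the factors of polynomials with nonnegative coefficients. Menges [15] noted that factors of Lorentzian or volume polynomials need not be of the same type, and found special cases in which they are.

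In this paper we prove that a form is a quotient of two covolume polynomials exactly when it satisfies three elementary conditions on the faces of its Newton polytope (Theorem 3.1). Every nonzero Lorentzian polynomial satisfies them, whatever its support. Thus every rational Lorentzian array becomes an array of intersection numbers after convolution with another such array. This holds over every algebraically closed field, so the obstructions that depend on the characteristic disappear too. The multiplier is not explicit. Separately, an explicit multiplier gives a monotone Dice Enterprise for every ladder of [17] (Theorem 3.9).

Our approach treats a divisor on a variety as a coin, whose bias is a ratio of cohomology classes. We show that such coins can be mixed, multiplied and summed in a geometric series, and that Bernstein polynomials are available at polynomial cost. Gelfand's argument for Wiener's lemma then allows us to divide. The last two operations on coins adapt linkage and generic links [14, 21], and the variety that yields the Bernstein polynomials is built on Shephard's simplices.

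Section 2 introduces the three conditions. Section 3 states the results and describes the construction, and Section 4 gives examples. Appendix A collects background, and Appendix B contains the proofs.

## 2. Notation and Preliminaries

Let $E$ be a set of $m+1$ faces and let $p=(p_i)_{i\in E}$. A *form* is a homogeneous polynomial. For $S\subseteq E$ write
$$p_S=(p_i)_{i\in S},\qquad H_S=\sum_{i\in S}p_i,\qquad H=H_E,\qquad t_i=p_i/H,\qquad \alpha(S)=\sum_{i\in S}\alpha_i .$$
Let $\Lambda_d=\{\alpha\in\mathbb N^E:\alpha(E)=d\}$ and $\bar\Delta=\{p\ge0:H=1\}$. We fix an algebraically closed field $\Bbbk$, and $\mathbb F$ stands for $\mathbb Q$ or $\mathbb R$.

A *generalised permutohedron* is a polytope each of whose edges is parallel to some $e_i-e_j$. It has the *greedy property*: for every chain of subsets of $E$, some vertex minimises $\alpha(S)$ for all $S$ in the chain at once [23].

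### 2.1 Lorentzian and covolume polynomials

A set $J\subseteq\Lambda_d$ is *M-convex* if, whenever $\alpha,\beta\in J$ and $\alpha_i>\beta_i$, there is $j$ with $\alpha_j<\beta_j$ and $\alpha-e_i+e_j\in J$. Its convex hull is then a generalised permutohedron.

A form is *Lorentzian* if it has nonnegative coefficients and M-convex support, and each of its quadratic partial derivatives has a Hessian with at most one positive eigenvalue. This property is preserved by limits and by positive rescaling of the variables [4].

A form $\sum c_\alpha p^\alpha$ is *denormalised Lorentzian* if $\sum c_\alpha p^\alpha/\alpha!$ is Lorentzian. For $m=1$ this says that $(c_\alpha)$ is log-concave without internal zeros.

An *intersection polynomial* is a positive rational multiple of a nonzero form $\sum_{\alpha\in\Lambda_d}(L^\alpha)p^\alpha$. Here $(L^\alpha)$ are the intersection numbers of basepoint-free divisors $L_i$ on an irreducible projective variety of dimension $d$. Intersection polynomials are denormalised Lorentzian [4, Theorem 4.6].

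**Definition 2.1 (Covolume polynomials).** A nonzero form $g\in\mathbb Q[p]$ is *$\mathbb Q$-covolume* if a positive multiple of $g$, evaluated at the hyperplane classes of $(\mathbb P^M)^E$ with $M\ge\deg g$, is the class of an irreducible subvariety. A nonzero limit of such forms is *$\mathbb R$-covolume*.

These are the nonzero realisable covolume polynomials and covolume polynomials of [1, 8], where it is shown that the choice of $M$ is irrelevant. For $M\geq\deg g$ put
$$g^{[M]}(p)=g(1/p)\prod_{i\in E}p_i^M .$$
If $g$ is $\mathbb Q$-covolume, then $g^{[M]}$ is an intersection polynomial. Hence $g^{[M]}$ is denormalised Lorentzian whenever $g$ is $\mathbb R$-covolume.

### 2.2 Split forms

For $w\in\mathbb R^E$, let $\operatorname{in}_wP$ be the sum of the terms of $P$ whose exponents minimise $\langle w,\alpha\rangle$. We write $\operatorname{in}_S$ when $w$ is the indicator of $S$.

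**Definition 2.2 (Split form).** A nonzero real form $P$ is *split* if

- **(S1)** every $\operatorname{in}_wP$, including $P$ itself, is positive on the open orthant;
- **(S2)** its Newton polytope is a generalised permutohedron;
- **(S3)** for every $S\subseteq E$ there is a factorisation $\operatorname{in}_SP=P^S(p_{E\setminus S})\,P_S(p_S)$.

We normalise the *lower factor* $P_S$ by $P_S(1,\dots,1)=1$.

Condition (S1) is Handelman's [9], and (S3) is familiar for graph polynomials [3]. A split form may have negative coefficients. The forms $H_S$ with $S\ne\emptyset$ are split, and so are products of split forms.

**Lemma 2.3.**

1. A form that divides a split form, and is positive somewhere on the open orthant, is split.
2. $P$ is split if and only if $P^{[M]}$ is.
3. Nonzero Lorentzian, denormalised Lorentzian and $\mathbb R$-covolume forms are split.

**Lemma 2.4.** Let $P$ be split and let $i\in S\subseteq E$.

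1. $P_S$ is split, and its leading coefficient in $p_i$ is a positive multiple of $P_{S\setminus i}$.
2. $P_S/P_{S\setminus i}$ extends to a continuous, strictly positive function on $\{p\ge0:p_i>0\}$.

## 3. A Bernoulli factory for varieties

### 3.1 The classification

**Theorem 3.1.** Let $P\in\mathbb F[p]$ be a form that is positive somewhere on the open orthant. The following are equivalent.

- **(a)** $P$ is split.
- **(b)** $P$ divides a nonzero denormalised Lorentzian form in $\mathbb R[p]$.
- **(c)** There is a form $Q$ such that $Q$ and $PQ$ are both $\mathbb F$-covolume.
- **(d)** There is a nonzero form $Q$ such that $Q$ and $PQ$ are both denormalised Lorentzian and, if $\mathbb F=\mathbb Q$, both intersection polynomials.

Together with Lemma 2.3, this gives the statement in the title.

**Corollary 3.2.** Every nonzero Lorentzian polynomial with coefficients in $\mathbb F$ is a quotient of two $\mathbb F$-covolume polynomials.

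Call a random vector $W$ with values in $\Lambda_d$ *log-concave* if $\mathbb E[p^W]$ is denormalised Lorentzian. For this form (S1) is automatic, and $\operatorname{in}_S$ corresponds to conditioning on the least possible value of $W(S)$. Theorem 3.1 therefore reads as follows.

**Corollary 3.3.** There is an independent $Y$, with values in some $\Lambda_e$, for which $W+Y$ is log-concave if and only if both of the following hold:

- the convex hull of the support of $W$ is a generalised permutohedron;
- for every $S$, the vectors $W_S$ and $W_{E\setminus S}$ are independent given that $W(S)$ takes its least possible value.

In that case $Y$ can be chosen log-concave. If $W$ has rational probabilities, $Y$ can be chosen so that the laws of $Y$ and $W+Y$ are both proportional to intersection numbers.

The substance of the theorem is (a)$\Rightarrow$(c). The next two subsections give its ingredients.

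### 3.2 Construction of the coins

A *weight* is a nonzero linear form in $p$ with nonnegative rational coefficients. A *model* is an irreducible affine variety $X$, with coordinate ring graded by rational linear forms in $p$, together with a finite graded map to an affine space whose coordinates have weights as their degrees. Its *class* $[X]\in\mathbb Q[p]$ is its multidegree. The class is $\mathbb Q$-covolume (Lemma A.1).

Let $X$ be a normal model and let $\lambda>0$ be rational. A nonzero ideal $I\subseteq\Bbbk[X]$ is *cut out below $\lambda$* if it has homogeneous generators $f_j$ such that all coefficients of $\lambda H-\deg f_j$ are positive. Put
$$[I]=\sum_Z\operatorname{ord}_Z(I)\,[Z],$$
where $Z$ runs over the codimension-one components of the zero set of $I$.

**Definition 3.4 (Pairs and coins).** A *$\mathbb Q$-pair* is a positive rational multiple of $([X],[I]/\lambda)$, with $X,I,\lambda$ as above. An *$\mathbb R$-pair* is a limit $(B,A)$ of $\mathbb Q$-pairs of a fixed degree, with $B\neq0$. The *coin* of a pair $(B,A)$ is the rational function
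$$r=\frac{A}{HB}.$$
Let $\mathcal K$ be the set of coins of $\mathbb F$-pairs. Let $\Gamma$ be the set of quotients $B'/B$ of first members of $\mathbb F$-pairs.

Our aim is to show that every split form lies in $\Gamma$.

**Proposition 3.5.**

1. $\Gamma$ is a group containing $H$ and the positive constants. The set $\mathcal K$ is convex over $\mathbb F$, and it contains $0$ and $H_S/(\lambda H)$ for all rational $\lambda>1$.
2. $\mathcal K$ is closed under products.
3. If $2\rho\in\mathcal K$, then $0\le\rho\le1$ on the open orthant. If moreover $\rho\not\equiv1$, then
$$1-\rho\in\Gamma\qquad\text{and}\qquad\frac{\rho}{2(1-\rho)}\in\mathcal K .$$

For a homogeneous rational function $f$ of degree zero over $\mathbb F$, define
$$\operatorname{cost}(f)=\inf\{c\in\mathbb F_{>0}:f/c\in\mathcal K\}\in[0,\infty].$$
By Proposition 3.5, the cost is positively homogeneous, subadditive and submultiplicative where it is finite. Also $\operatorname{cost}(H_S/H)\le1$, and a function of finite cost satisfies $0\le f\le2\operatorname{cost}(f)$ on the open orthant.

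These rules bound the cost of a Bernstein polynomial only by its binomial coefficient. The following exponential saving drives the proof.

**Proposition 3.6.** If $m\ge1$, $n\ge2$ and $0\le j\le n$, then
$$\operatorname{cost}\Big(\binom nj t_i^{\,j}(1-t_i)^{n-j}\Big)\le n .$$

### 3.3 Division

To allow subtraction, put
$$\|f\|=\inf_{c\in\mathbb F}\big\{\operatorname{cost}(c+f)+\operatorname{cost}(c-f)\big\},\qquad V=\{f:\|f\|<\infty\}.$$
A *character* of $V$ is a continuous unital $\mathbb F$-algebra homomorphism $\chi:V\to\mathbb C$.

**Lemma 3.7.** $V$ is a normed algebra containing the constants and the $t_i$. Let $f\in V$.

1. If $\chi(f)\ne0$ for every character $\chi$, then $1/f\in V$.
2. If $\chi(f)\in(0,\infty)$ for every character $\chi$, then $f\in\Gamma$.

Let $\mathcal C$ be the set of functions $A/B$ that extend continuously to $\bar\Delta$, where $A,B\in\mathbb F[p]$ are forms of the same degree and $B$ is split. The denominator may vanish on the boundary of the simplex. For instance, $p_0p_1/((p_0+p_1)H)\in\mathcal C$.

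**Proposition 3.8.** We have $\mathcal C\subseteq V$, and every character of $V$ agrees on $\mathcal C$ with evaluation at a point of $\bar\Delta$. Consequently, every element of $\mathcal C$ that is positive on $\bar\Delta$ lies in $\Gamma$.

Theorem 3.1 follows by factoring a split form into such functions, one for each subset of $E$, and powers of the $H_S$. This is a multiplicative analogue of writing a generalised permutohedron as a signed Minkowski sum of simplices [2].

### 3.4 A special case: a monotone enterprise from dice to dice

The denominator of a ladder in [17] has no zero on $\bar\Delta$. For $m\ge2$ this is a real restriction on rational maps of the open simplex; compare [20]. Under it, an explicit ferromagnetic multiplier makes the chain monotone.

Let $E=\{0,\dots,m\}$ with $m\geq1$. Identify $\alpha\in\Lambda_D$ with the nondecreasing word of length $D$ that has $\alpha_j$ letters $j$, and order words letter by letter. This order has a least and a greatest element. Put
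$$\Phi(\alpha)=\sum_jj\alpha_j,\qquad\varepsilon=\frac1{10m^2},\qquad Q_N=\sum_{\beta\in\Lambda_N}\exp\Big(\frac{\varepsilon\,\Phi(\beta)^2}{2N}\Big)\frac{p^\beta}{\beta!}.$$

**Theorem 3.9.** Let $G_0,\dots,G_v$ be forms of degree $d$ with nonnegative real coefficients, and suppose that $C=\sum_lG_l$ has no zero on $\bar\Delta$. Write $D=N+d$ and $CQ_N=\sum_{\alpha\in\Lambda_D}c_\alpha p^\alpha$.

For all sufficiently large $N$ there is a monotone update function on $\Lambda_D$ that uses one roll of the die per step and is reversible for $\pi_\alpha\propto c_\alpha p^\alpha$. For every $p\in\bar\Delta$, monotone CFTP then gives an exact draw from $(G_0,\dots,G_v)/C$, and its number of rolls $T$ satisfies
$$\mathbb P(T>n)\le mD\,e^{-n/(2D)},\qquad\mathbb E[T]\le1+2D\big(1+\log(mD)\big).$$

The threshold for $N$ depends on $C$. The proof is independent of Sections 3.2 and 3.3.

## 4. Examples

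**Example 1 (Coins and ladders).** For $m=1$, every form that is positive on the open quadrant is split, which agrees with [17, Theorem 3.9]. For any $m$, a form that is positive on $\bar\Delta$ is split. Its Newton polytope is a simplex, and $P_S=1$ for $S\ne E$.

**Example 2 (Laws that no noise repairs).** The form $p_0^2+p_1p_2$ violates (S2). The form
$$2p_0p_2+p_0p_3+p_1p_2+p_1p_3$$
has M-convex support, but it violates (S3) for $S=\{0,1\}$. By Corollary 3.3, neither of the corresponding laws can be made log-concave by adding an independent vector with values in some $\Lambda_e$.

**Example 3 (Matroids).** The basis polynomial of any matroid is Lorentzian [4]. For the Fano matroid it is an intersection polynomial only in characteristic two [8, Example 5.5]. For a non-algebraic matroid it is one in no characteristic [8, Proposition 5.4]. By Theorem 3.1, each of these is a quotient of two intersection polynomials in every characteristic.

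## 5. Conclusions

Log-concavity by convolution extends from coins to dice precisely for the split laws. In this question the Lorentzian inequalities and geometric realisability give the same answer, although they differ before convolution.

We have not bounded the degree of the multiplier in Theorem 3.1, nor shown that a high power of $\prod_{S\neq\emptyset}H_S$ will do. Probabilistically, that multiplier amounts to rolling a fair die on each subset of the faces. Our products are also products of covolume or intersection polynomials. Whether the classification remains true for quotients of the factorially normalised volume polynomials is a separate question, which the proof does not settle.

## Appendix A. Background

### A.1 Multidegrees

The class of a model is the multidegree of $\Bbbk[X]$ as a module over the coordinate ring of the ambient affine space. Rational degrees are handled by clearing denominators. We use the following standard facts [16, Chapter 8].

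- **(M1)** $[X]$ is a nonzero form with nonnegative coefficients. It equals the class of the image of $X$ times the degree of $X$ over that image. The class of a coordinate subspace is the product of the weights of its vanishing coordinates.
- **(M2)** $[X_1\times X_2]=[X_1][X_2]$.
- **(M3)** If $F\in\Bbbk[X]$ is nonzero and homogeneous of degree $w$, then $\sum_Z\operatorname{ord}_Z(F)[Z]=w[X]$.

By (M1), normalisation does not change the class. Suppose that $X$ is not normal, and that $I$ is principal at the generic point of each codimension-one component $Z$ of its zero set. By [7, Example 1.2.3], the pull-back of $I$ to the normalisation satisfies
$$[I]=\sum_Z\operatorname{length}(\mathcal O_{X,Z}/I)\,[Z].\tag{1}$$

The next argument is a variant of the standardisation of gradings in [6].

**Lemma A.1.** The class of a model is $\mathbb Q$-covolume.

*Proof.* Up to a positive multiple, we may replace $X$ by its image in $\mathbb A^s$ and take the weights integral. Replace each coordinate by a sum of two squarefree monomials of the same weight. Use disjoint sets of new variables for all these monomials, each new variable having one of the weights $p_i$.

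The resulting map to $\mathbb A^s$ is flat with integral fibres, so the preimage of $X$ is integral. Flatness preserves a graded free resolution, and hence the multidegree. Now add unused variables, at least one of each weight, until there are $M+1$ variables of each weight $p_i$, with $M\geq\deg[X]$. The preimage is then the multicone over an irreducible subvariety of $(\mathbb P^M)^E$ whose class is $[X]$. ∎

### A.2 Coupling from the past

Consider a monotone update function on a finite ordered set with least and greatest elements. Suppose that the chains started from these two elements meet almost surely. Then the stationary law is unique and CFTP samples it exactly. The number of updates that must be drawn has the law of the meeting time [24].

## Appendix B. Proofs

**Proof of Lemma 2.3.**

*Part 1.* Let $P$ divide a split form. Initial forms are multiplicative, so no $\operatorname{in}_wP$ vanishes on the open orthant. In particular $P>0$ there. Each $\operatorname{in}_wP$ is a limit of positive rescalings of $P$, so it is positive too. Every edge of a Minkowski summand is parallel to an edge of the sum, which gives (S2). Unique factorisation gives (S3).

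*Part 2.* Passing to $P^{[M]}$ reflects the Newton polytope and exchanges $\operatorname{in}_w$ with $\operatorname{in}_{-w}$. By homogeneity it exchanges $\operatorname{in}_S$ with $\operatorname{in}_{E\setminus S}$.

*Part 3.* For nonnegative coefficients (S1) is automatic, and multiplying the coefficient of $p^\alpha$ by $\alpha!$ affects neither (S2) nor (S3). By part 2 it therefore suffices to treat a Lorentzian form $f=\sum c_\alpha p^\alpha/\alpha!$, for which only (S3) needs proof.

The form $\operatorname{in}_Sf$ is a limit of rescalings of $f$, so it is Lorentzian. On its support $\alpha(S)$ is constant, so every exchange takes place within $S$ or within $E\setminus S$. Hence the support is a product $J_1\times J_2$, and each factor is connected by steps $e_i-e_j$.

Take adjacent $\beta,\beta'\in J_1$ and adjacent $\gamma,\gamma'\in J_2$. Applying $\partial^{\beta\wedge\beta'}\partial^{\gamma\wedge\gamma'}$ to $\operatorname{in}_Sf$ leaves a bilinear form in $(p_S,p_{E\setminus S})$. The number of positive eigenvalues of its Hessian is the rank of its coefficient matrix, so that rank is at most one. Thus $c_{\beta\gamma}c_{\beta'\gamma'}=c_{\beta\gamma'}c_{\beta'\gamma}$. By connectedness, the positive matrix $(c_{\beta\gamma})$ has rank one. ∎

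**Proof of Lemma 2.4.** For $T\subseteq S$ the greedy property gives
$$\operatorname{in}_T\operatorname{in}_SP=\operatorname{in}_S\operatorname{in}_TP.\tag{2}$$

*Part 1.* Conditions (S1) and (S2) pass to $\operatorname{in}_SP$, and then to its factors as in Lemma 2.3. Setting the variables outside $S$ equal to $1$ in (2) shows that $\operatorname{in}_TP_S$ is $P_T$ times a form in $p_{S\setminus T}$. This proves (S3). The case $T=S\setminus i$ identifies the leading coefficient.

*Part 2.* By part 1 we may take $S=E$. Let $p$ tend to $q\ge0$ within the open orthant, where $q_i>0$, and put $T=\{j:q_j=0\}$. We claim that every form $R$ satisfying (S1) and (S2) obeys
$$R(p)/\operatorname{in}_TR(p)\longrightarrow1.\tag{3}$$

This is trivial if $T=\emptyset$. Otherwise, as there are finitely many orderings, we may assume that $p_0\ge\dots\ge p_m$ throughout. Put $u_k=p_k/p_{k-1}\in(0,1]$ and $S_k=\{k,\dots,m\}$. Then $T=S_l$ for some $l\geq1$, and $u_l\to0$.

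Let $v$ be the vertex that minimises all the $\alpha(S_k)$. Since $p^{\alpha-v}=\prod_ku_k^{\alpha(S_k)-v(S_k)}$, we have $R=p^vb(u)$ for a polynomial $b$. Setting some of the $u_k$ to zero in $b$ gives an initial form of $R$ divided by $p^v$. By (S1), $b$ is therefore positive on the whole cube $[0,1]^m$. The ratio in (3) is $b(u)/b(u)|_{u_l=0}$, which tends to $1$ by uniform continuity.

Apply (3) to $P$ and to $\operatorname{in}_{E\setminus i}P$, and use (2). The factor $P_T$ cancels, leaving
$$\frac{P(p)}{\operatorname{in}_{E\setminus i}P(p)}\longrightarrow\frac{P^T(q)}{\operatorname{in}_{E\setminus i}P^T(q)}\in(0,\infty).$$
Here $\operatorname{in}_{E\setminus i}P$ is a positive multiple of $P_{E\setminus i}$ times a power of $p_i$. The limit exists along every approach to every such $q$, so the extension is continuous. ∎

**Proof of Proposition 3.5.** A point has class $1$, and the origin in a line of weight $H$ has class $H$. With the unit ideal they give the pairs $(1,0)$ and $(H,0)$. A line of weight $H_S$, with the ideal of its origin, gives $(1,H_S/\lambda)$ for $\lambda>1$.

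We now show that if $(B_1,A_1)$, $(B_2,A_2)$ and $(B,A)$ are $\mathbb Q$-pairs and $\theta\in(0,1)$ is rational, then
$$\big(B_1B_2,\ \theta A_1B_2+(1-\theta)B_1A_2\big),\qquad\big(HB_1B_2,\ A_1A_2\big),\qquad\big(2HB-A,\ \tfrac12HA\big)\tag{4}$$
are $\mathbb Q$-pairs. All the assertions follow. In particular, if $A/(HB)=2\rho$, then $A$ and $2HB-A=2HB(1-\rho)$ have nonnegative coefficients by (M1). The formulas are continuous, so they pass to $\mathbb R$-pairs and real $\theta$ whenever the new first member is nonzero.

Replacing $(I,\lambda)$ by $(I^k,k\lambda)$ does not change a pair. We may therefore give $\lambda_1/\lambda_2$ any positive rational value.

*Mixtures.* On $X_1\times X_2$ the ideal $I_1I_2$ is cut out below $\lambda_1+\lambda_2$, and its class is $[I_1][X_2]+[X_1][I_2]$. This gives the first pair, with $\theta=\lambda_1/(\lambda_1+\lambda_2)$.

*Products.* Arrange that $\lambda_1=\lambda_2=\lambda$, and write $I_1=(f_j)$ and $I_2=(g_k)$. Let $\mathbb A$ have coordinates $z_j$ and $z_k'$ of weights $\lambda H-\deg f_j$ and $\lambda H-\deg g_k$. Let $X\subset X_1\times X_2\times\mathbb A$ be the zero set of
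$$F=\sum_jz_jf_j+\sum_kz_k'g_k .$$
Over the open set where some $f_j$ or $g_k$ is nonzero, $F=0$ defines a vector bundle. The complementary locus has codimension at least two in $X_1\times X_2\times\mathbb A$, so it contains no component of $X$. Hence $X$ is irreducible and $F$ vanishes on it to order one. By (M3), $[X]=\lambda H[X_1][X_2]$.

On $X$ the ideal $I=I_1+I_2$ is cut out below $\lambda$. The codimension-one components of its zero set are the sets $Z_1\times Z_2\times\mathbb A$, where $Z_1$ and $Z_2$ occur in $[I_1]$ and $[I_2]$. At the generic point of such a set, the ambient variety is regular with parameters $s_1,s_2$. There we have
$$I_1=(s_1^a),\qquad I_2=(s_2^b),\qquad F=\xi s_1^a+\xi's_2^b,$$
with units $\xi,\xi'$. So $I$ is principal on $X$ at that point, of colength $ab$. By (1), on the normalisation $[I]=[I_1][I_2]$. This gives the second pair.

*Geometric series.* Let $I=(f_j)$ be cut out below $\lambda$ on $X$. Adjoin a variable $u$ of weight $\lambda H$, and variables $z_j$ and $z_j'$ of weights $\lambda H-\deg f_j$ and $2(\lambda H-\deg f_j)$. Consider
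$$F=\sum_j\big(uz_jf_j+z_j'f_j^2\big),\qquad\deg F=2\lambda H .$$
Away from the zero set of $I$, the equation $F=0$ defines a vector bundle over an open subset of $X\times\mathbb A^1_u$. Let $X'$ be its closure, which is irreducible.

Let $Z$ occur in $[I]$, with $I=(s^a)$ at its generic point. Then
$$F=s^a(u\xi+s^a\xi'),$$
where $\xi,\xi'$ are units at the generic point of $\{s=u=0\}$. Thus the divisor of $F$ is $X'$ plus the pull-back of the divisor of $I$. By (M3), $[X']=2\lambda H[X]-[I]$.

On $X'$ the ideal $I'=(u)+I$ is cut out below $2\lambda$. The codimension-one components of its zero set are the sets $\{s=u=0\}$, one for each $Z$, and each has class $\lambda H[Z]$. At the generic point of such a set, $X'$ is defined by $u\xi+s^a\xi'$, so $I'$ is principal of colength $a$. By (1), $[I']=\lambda H[I]$. This gives the third pair. ∎

**Proof of Proposition 3.6.** The cases $j=0$ and $j=n$ follow from submultiplicativity. For the others, consider in $\mathbb Z^2\times\mathbb Z^{n-1}$ the vectors
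$$a_0=(1,0,0),\quad b_0=(0,1,0),\quad a_k=(1,0,ke_k),\quad b_k=(0,1,(n-k)e_k)\qquad(1\le k<n).$$
Let $X$ be the normal toric variety whose monomials are the lattice points of the cone that they span. Give the monomial $(x,y,z)$ the degree $xp_i+y(H-p_i)$. The $2n$ listed monomials define a finite map to $\mathbb A^{2n}$, so $X$ is a model.

We first find the facets that avoid $a_0$. With $\theta_k=(n-k)/k$, we have for $1\le k<l$
$$\theta_ka_k+b_0=\theta_ka_0+b_k,\qquad\theta_ka_k+b_l=\theta_la_l+b_k+(\theta_k-\theta_l)a_0 .$$
So a face that avoids $a_0$ and contains $a_k$ contains neither $b_0$ nor any $b_l$ with $l>k$. The generators of a face avoiding $a_0$ therefore lie in one of the sets
$$F_j=\{b_1,\dots,b_j,a_j,\dots,a_{n-1}\}\quad(1\le j<n),\qquad F_n=\{b_0,\dots,b_{n-1}\}.$$

Each $F_j$ consists of $n$ independent vectors and spans a facet. For $F_n$ the supporting functional is $x$. For $j<n$ it is
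$$\nu_j=jx+(n-j)y-\sum_{k\le j}\frac{n-j}{n-k}z_k-\sum_{k>j}\frac jkz_k .$$
Indeed $\nu_j$ vanishes on $F_j$, while
$$\nu_j(a_0)=j,\qquad\nu_j(b_0)=n-j,\qquad\nu_j(a_k)\ge j-k\ \ (k<j),\qquad\nu_j(b_k)\ge k-j\ \ (k>j).$$
In particular $\nu_j\ge1$ on every generator outside $F_j$.

Let $Z_j$ be the divisor of the facet spanned by $F_j$. It maps onto a coordinate subspace, with degree equal to the index of $\mathbb ZF_j$ in the lattice of the facet. Hence every monomial $v$ satisfies
$$\operatorname{ord}_{Z_j}(v)\,[Z_j]=|\det(F_j,v)|\;p_i^{\,j}(H-p_i)^{n-j}.$$
A direct computation gives
$$|\det(F_j,a_0)|=\prod_{k=1}^{j-1}(n-k)\prod_{k=j}^{n-1}k=(n-1)!\binom{n-1}{j-1}.$$
Applying (M3) to the monomial $a_0$ now yields $[X]=(n-1)!\,H^{n-1}$.

For $1\le j<n$, let $I_j$ be generated by the listed monomials outside $F_j$. Its zero set is $Z_j$, and it is cut out below every $\lambda>1$. Each of its generators $v$ satisfies
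$$|\det(F_j,v)|=\frac{\nu_j(v)}{j}\,|\det(F_j,a_0)|\ge\frac{(n-1)!}{n}\binom nj .$$
So the coin of $(X,I_j,\lambda)$ is $c\binom njt_i^{\,j}(1-t_i)^{n-j}$ for some $c\ge1/(\lambda n)$. Let $\lambda\downarrow1$. ∎

**Proof of Lemma 3.7.** If $c+f$ and $c-f$ have finite cost, then on the open orthant
$$|f|\le c\le\operatorname{cost}(c+f)+\operatorname{cost}(c-f).\tag{5}$$
Together with the properties of the cost, this shows that $\|\cdot\|$ is a norm. It is submultiplicative because
$$2(cc'\pm fg)=(c+f)(c'\pm g)+(c-f)(c'\mp g).$$
The constants and the $t_i$ lie in $V$, since $1$, $t_i$ and $1-t_i$ have finite cost.

We claim that
$$\|f\|<\tfrac14\quad\Longrightarrow\quad1-f\in\Gamma\ \text{ and }\ \frac1{1-f}\in V.\tag{6}$$
Choose $c$ with $\operatorname{cost}(c+f)+\operatorname{cost}(c-f)<\frac14$, so that $0\le c<\frac14$. Put $\rho=(c+f)/(1+c)$. Then $2\rho\in\mathcal K$ and $\rho<1$. Proposition 3.5 gives $1-f=(1+c)(1-\rho)\in\Gamma$. It also shows that
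$$g=\frac1{1-f}=\frac1{1+c}\Big(1+\frac\rho{1-\rho}\Big)$$
has finite cost. So does $1-(1-c)g=(c-f)g$. Thus $(1-c)^{-1}\pm g$ both have finite cost, which proves (6).

The completion $\widehat V$ is a commutative unital real Banach algebra. By the Gelfand–Mazur theorem, each of its maximal ideals is the kernel of a character.

*Part 1.* The element $f$ is invertible in $\widehat V$, so some $g\in V$ has $\|1-fg\|<\frac14$. By (6), $fg$ is invertible in $V$, and hence so is $f$.

*Part 2.* The elements $f_s=1+s(f-1)$, for $0\le s\le1$, are invertible in $\widehat V$. By compactness their inverses are bounded, and for rational $s$ they lie in $V$ by part 1. For large $n$, (6) applies to each ratio
$$\frac{f_{(j+1)/n}}{f_{j/n}}=1+\frac{f-1}{n\,f_{j/n}},\qquad 0\le j<n .$$
These ratios lie in $\Gamma$, and their product is $f$. ∎

**Proof of Proposition 3.8.** We use induction on $|E|$, marking the set of variables by a subscript. If $|E|=1$, then $\mathcal C$ consists of constants. Let $|E|\ge2$.

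*Step 1: each character determines a point of the simplex.* Let $\chi$ be a character and put $q_i=\chi(t_i)$. The Bernstein polynomials of degree $n$ in $t_i$ sum to $1$, so by Proposition 3.6 each has norm $O(n^2)$. Therefore
$$\big(|q_i|+|1-q_i|\big)^n=\sum_j\Big|\binom njq_i^{\,j}(1-q_i)^{n-j}\Big|=O(n^3).$$
This forces $q_i\in[0,1]$. Since $\sum_i q_i=1$, we obtain a point $q=q(\chi)\in\bar\Delta$.

Call $f\in V$ *tame* if it extends continuously to $\bar\Delta$ and $\chi(f)=f(q(\chi))$ for every character $\chi$. The tame elements form an algebra containing the $t_i$. By Lemma 3.7, a tame element that is positive on $\bar\Delta$ has a tame inverse. We must show that every element of $\mathcal C$ is tame.

*Step 2: functions of fewer variables.* Fix $i$, and put $S=E\setminus i$ and $\sigma=1-t_i=H_S/H$. A pair over $S$ is also a pair over $E$, and its coin is multiplied by $\sigma$. From the identity $c\pm\sigma w=\sigma(c\pm w)+ct_i$ and (5) we get
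$$\|\sigma w\|_E\le3\|w\|_S\qquad(w\in V_S).$$

We show that $\sigma w$ is tame for $w\in\mathcal C_S$. It lies in $V_E$ by induction, and it is continuous on $\bar\Delta$, with value $0$ at the vertex $e_i$. Let $\chi$ be a character.

If $q_i=1$, then $\chi(\sigma w)^2=\chi(\sigma)\chi(\sigma w^2)=0$, as required.

If $q_i<1$, then $w\mapsto\chi(\sigma w)/(1-q_i)$ is a character of $V_S$, and it sends $p_j/H_S$ to $q_j/(1-q_i)$. By induction it is evaluation at $q_S/(1-q_i)$ on $\mathcal C_S$. So $\chi(\sigma w)=(\sigma w)(q)$ in this case too.

*Step 3: general elements.* Let $f=A/B\in\mathcal C$. Let $g_ip_i^{d_i}$ be the leading term of $B$ in $p_i$. By Lemma 2.4, $g_i$ is a split form in $p_S$, and $B/g_i$ is continuous and positive on $\{p\ge0:p_i>0\}$. Hence $A/g_i=fB/g_i$ is continuous there too.

Let $R$ be $A$ or $B$, and write $R=\sum_jR_j(p_S)p_i^{\,j}$. Interpolating at finitely many positive values of $p_i$ shows that each $R_j/g_i$ is continuous on $\{p_S\ge0\}$, the origin included. This function is homogeneous of degree $d_i-j$. It therefore vanishes for $j>d_i$ and is a constant $c$ for $j=d_i$. For $j<d_i$ it equals $H_S^{d_i-j}w_j$ with $w_j\in\mathcal C_S$. By Step 2,
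$$\frac{R}{g_iH^{d_i}}=c\,t_i^{d_i}+\sum_{j<d_i}t_i^{\,j}\sigma^{d_i-j}w_j$$
is tame. Summing over $i$, both
$$\rho=\sum_{i\in E}\frac{B}{g_iH^{d_i}}\qquad\text{and}\qquad f\rho=\sum_{i\in E}\frac{A}{g_iH^{d_i}}$$
are tame. The $i$th term of $\rho$ is nonnegative on $\bar\Delta$ and positive where $p_i>0$. So $\rho>0$ on $\bar\Delta$, and $f=(f\rho)/\rho$ is tame.

The last assertion of the proposition now follows from Lemma 3.7. ∎

**Proof of Theorem 3.1.** Lemma 2.3 gives (b)$\Rightarrow$(a) and (c)$\Rightarrow$(a), and (d)$\Rightarrow$(b) is trivial.

*(a)$\Rightarrow$(c).* We show that $P\in\Gamma$ by induction on $|E|$. The lower factors have coefficients in $\mathbb F$, since they are multiples of specialisations of initial forms. Consider
$$\Psi=\prod_{S\subseteq E}P_S^{\,(-1)^{|E\setminus S|}} .$$
For any $i$, pairing $S$ with $S\setminus i$ writes $\Psi$ as a product of the ratios $(P_S/P_{S\setminus i})^{\pm1}$ over $S\ni i$. By Lemma 2.4, $\Psi$ is continuous and positive on $\{p\ge0:p_i>0\}$.

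This holds for every $i$, so $\Psi/H^{\deg\Psi}$ belongs to $\mathcal C$ and is positive on $\bar\Delta$. By Proposition 3.8, $\Psi\in\Gamma$. Now $P_\emptyset=1$, and by induction $P_S\in\Gamma_S\subseteq\Gamma_E$ for every nonempty $S\ne E$. Hence $P_E\in\Gamma$, and $P$ is a positive multiple of $P_E$. By Lemma A.1, first members of $\mathbb F$-pairs are $\mathbb F$-covolume, which gives (c).

*(a)$\Rightarrow$(d).* Let $d=\deg P$. The form $P^{[d]}$ is split, so $P^{[d]}g=g'$ for some $\mathbb F$-covolume $g$ and $g'$. For large $M$ this gives $P\,g^{[M]}=g'^{\,[M+d]}$. Take $Q=g^{[M]}$. ∎

**Proof of Theorem 3.9.**

*The coefficients.* Write $C=\sum_\gamma R_\gamma p^\gamma$ and $g(\alpha)=\alpha!\,c_\alpha$. Let $(x)_\gamma$ denote the product of the falling factorials $(x_j)_{\gamma_j}$. Expanding $CQ_N$ gives
$$g(\alpha)=N^d\,e^{\varepsilon\Phi(\alpha)^2/(2N)}F_N(\alpha/N),\qquad F_N(x)=\sum_\gamma R_\gamma\frac{(Nx)_\gamma}{N^d}\,e^{-\varepsilon\Phi(x)\Phi(\gamma)+\varepsilon\Phi(\gamma)^2/(2N)} .$$
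The functions $F_N$ converge locally uniformly, with all their derivatives, to $C\big((x_je^{-j\varepsilon\Phi(x)})_j\big)$. This limit is positive on $\bar\Delta$. So for large $N$ all $c_\alpha$ are positive, and $\log F_N$ has uniformly bounded first and second derivatives near $\bar\Delta$.

Put $\kappa=\varepsilon m$. For $\eta\in\Lambda_{D-1}$ and $1\le j\le m$, define
$$\ell_j(\eta)=\log\frac{g(\eta+e_j)}{g(\eta+e_{j-1})}=\frac{\varepsilon\,\Phi(\eta)}N+O(N^{-1}).$$
If $\eta'$ is obtained by raising one letter of $\eta$ by one, then $\ell_j(\eta')-\ell_j(\eta)=\varepsilon/N+O(N^{-2})$. Hence, for large $N$,
$$|\ell_j(\eta)|\le2\kappa,\qquad0\le\ell_j(\eta')-\ell_j(\eta)\le2\varepsilon/D.\tag{7}$$

*The update.* Choose a uniform position in the word. Let $a$ be its letter and let $\eta$ be the rest of the word. Roll the die to obtain $b$, and draw a uniform $U\in[0,1]$. Replace $a$ by $b$ and sort the word if
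$$U\le\mathsf A(a,b,\eta):=e^{-\kappa|a-b|}\sqrt{g(\eta+e_b)/g(\eta+e_a)} .$$
For $b\geq a$, $\mathsf A$ is the product of the factors $e^{-\kappa+\ell_j/2}$ over $a<j\le b$. For $b<a$, it is the product of the factors $e^{-\kappa-\ell_j/2}$ over $b<j\le a$. By (7), each factor lies in $[e^{-2\kappa},1]$.

The stationary flow from $\eta+e_a$ to $\eta+e_b$ is proportional to
$$\frac{p^\eta}{\eta!}\,p_ap_b\,e^{-\kappa|a-b|}\sqrt{g(\eta+e_a)\,g(\eta+e_b)} .$$
This is symmetric in $a$ and $b$, so the chain is reversible for $\pi$.

*Monotonicity.* Update two ordered words with the same position, roll and $U$. Then $a\le a'$, and $\eta'$ is obtained from $\eta$ by raising letters. Write $\mathsf A$ and $\mathsf A'$ for the two acceptance probabilities.

- If $b>a'$, then $\mathsf A\le\mathsf A'$ by (7), so the upper word accepts whenever the lower one does.
- If $b<a$, then $\mathsf A\ge\mathsf A'$, so the lower word accepts whenever the upper one does.
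- If $a\le b\le a'$, every outcome preserves the order.

Sorting also preserves the order, so the update is monotone.

*Coalescence.* We use a contraction estimate in the spirit of path coupling [5]. Let $\delta$ be the sum of the letterwise differences of the two words. By (7),
$$1-\mathsf A\le2\kappa m,\qquad|\mathsf A-\mathsf A'|\le2\kappa(a'-a)+\kappa\delta/D .$$
The new difference at the chosen position is $0$ if both words accept, $a'-a$ if both reject, and at most $m$ otherwise. Its mean is thus at most $4\kappa m(a'-a)+\kappa m\delta/D$.

Average over the position and use $\kappa m=1/10$. The mean of the new $\delta$ is then at most $(1-\frac1{2D})\delta$. For the two extreme words $\delta=mD$, so Markov's inequality gives the tail bound. Summing $\min\{1,mDe^{-n/(2D)}\}$ over $n\geq0$ gives the bound on $\mathbb E[T]$.

Finally, given $\alpha\sim\pi$, output $l$ with probability equal to the coefficient of $p^\alpha$ in $G_lQ_N$ divided by $c_\alpha$. This needs no further roll, and it returns $l$ with probability $G_l(p)/C(p)$. ∎
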